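# Effective Codimension and the Dynamic Regret of Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one linear optimization (LO) call per round, the best dimension-free regret for Lipschitz convex losses is $\Theta(T^{3/4})$, whereas projections give $\Theta(\sqrt T)$. We show that this gap is governed by the location of the comparator. The *effective codimension* of a point in a set of diameter $D$ is the least $k$ such that the set contains a disc of codimension at most $k$ and radius $D/\sqrt k$ centered at that point. We give one algorithm, making one LO call per round, whose regret against every comparator of effective codimension $k$ is $\tilde O(\sqrt{kT})$. It needs no smoothness, no curvature, and no knowledge of $k$ or the disc, and the bound does not involve the dimension. The guarantee extends to moving comparators. For function variation $V_T$, it gives dynamic regret $\tilde O(\sqrt{kT}+k^{1/3}T^{2/3}V_T^{1/3})$. We prove matching lower bounds for deterministic algorithms. We also show that reaching a single such point offline has deterministic LO complexity $\tilde\Theta(k^2)$. This yields $\tilde O(k^2(V_T+1))$ dynamic regret for non-smooth losses that are revealed in full, even when their minimizers lie on the boundary.

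## 1 Introduction

In online convex optimization, a player chooses $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ and then pays $f_t(x_t)$ for a convex loss $f_t$. In a changing environment, performance is measured by the dynamic regret
$$
R_T(u_{1:T})=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
$$
A constant sequence $u_t$ gives the static regret. General sequences are measured by their path length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. When each $u_t$ minimizes $f_t$, we write $R_T^*$ and use the function variation $V_T=\sum_{t\ge2}\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|$. Projection-free algorithms, beginning with online Frank-Wolfe (OFW) (Hazan and Kale, 2012), access $\mathcal K$ only by optimizing linear functions over it.

Wan, Zhang and Song (2023) found that the location of the minimizers can remove the disadvantage of such algorithms. If the losses are smooth and strongly convex, and their minimizers are interior points, then OFW achieves $R_T^*=O(V_T+1)$, as projection-based methods do. They asked what is possible for non-smooth losses, and whether additional assumptions can improve the $O(T^{3/4}(1+P_T)^{1/4})$ bound for general comparators. Since then, $T^{3/4}$ has been proved optimal in high dimension, even for static regret (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026).

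This leaves two questions. Is a favorable location enough by itself, with no regularity of the losses beyond Lipschitz continuity? And can a boundary point be favorable? The second question matters because a constraint affects the solution only when it is active.

We answer both positively. Let $\mathcal K_k$ be the set of points of effective codimension at most $k$. In a polytope, $\mathcal K_k$ includes every point with at most $k$ constraint hyperplanes within distance $D/\sqrt k$. Our results are as follows (see Table 1).

- **Upper bound.** One algorithm has regret $\tilde O(\sqrt{kT})$ against $\mathcal K_k$, simultaneously for all $k$. It also has corresponding dynamic guarantees (Theorem 2 and Corollary 1).
- **Lower bound.** These rates are optimal up to logarithms for deterministic algorithms (Theorem 3). In particular, the dimension-free minimax regret against $\mathcal K_k$ is
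$$\tilde\Theta\big(\min\{\sqrt{kT},\,T^{3/4}\}\big).$$
- **Fast rates.** Matching the best point of $\mathcal K_k$ offline takes $\tilde\Theta(k^2)$ LO calls at high accuracy (Theorem 4). This extends regret linear in $V_T$ to boundary minimizers and, with full information, to non-smooth losses (Theorem 5).

Throughout, $\tilde O$ hides powers of $\ln(kT)$ or $\ln(k/\varepsilon)$, and never hides $d$.

The main difficulty is that the active constraints are unknown. By Theorem 4, finding a feasible point very close to a given point of $\mathcal K_k$ can take order $k^2$ calls. Paying this for every gradient step would give regret $k\sqrt T$. We instead learn the comparator *together with its disc*. The requirement that an ellipsoid lie in $\mathcal K$ is jointly convex in its center and shape, and a proposed ellipsoid can be tested with only $\tilde O(k)$ calls.

**Table 1.** Dimension-free bounds. In the last column, the comparators or minimizers lie in $\mathcal K_k$, and one LO call is made per round. The term $Q_T$ measures changes of the disc's subspace and can be taken to be zero for interior comparators.

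| Setting | Previous work | This paper |
|---|---|---|
| Lipschitz, static | $\Theta(T^{3/4})$ over all of $\mathcal K$ | $\tilde\Theta(\sqrt{kT})$ for $k\le\sqrt T$ |
| Lipschitz, path length | $O(T^{3/4}(1+P_T)^{1/4})$ (Wang et al., 2024) | $\tilde O(\sqrt{kT(1+P_T+Q_T)})$ |
| Lipschitz, function variation | $O(T^{3/4}+T^{4/5}V_T^{1/5})$, from the row above | $\tilde O(\sqrt{kT}+k^{1/3}T^{2/3}V_T^{1/3})$ |
| Regret linear in $V_T$ | Smooth, strongly convex losses with interior minimizers (Wan et al., 2023) | $\tilde O(k^2(V_T+1))$ for such losses, or for Lipschitz losses revealed in full |

## 2 Related Work

### 2.1 Projection-based Algorithms

Zinkevich (2003) bounded the dynamic regret of online gradient descent in terms of $P_T$. Zhang, Lu and Zhou (2018) obtained the optimal rate $O(\sqrt{T(1+P_T)})$ by aggregating several step sizes. Besbes, Gur and Zeevi (2015) established the rate $T^{2/3}V_T^{1/3}$. For constant $k$, our bounds have the same exponents.

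### 2.2 Projection-free Algorithms

For general sets, Garber and Kretzu (2022) proved $O(T^{3/4})$ adaptive regret. Wang et al. (2024) proved the dynamic bound in Table 1 using $O(\log T)$ calls per round. Faster static rates are known for polytopes (Garber and Hazan, 2016) and smooth losses (Hazan and Minasyan, 2020), both with dimension factors. They are also known for strongly convex sets (Mhammedi, 2022).

An interior minimizer gives linear convergence of Frank-Wolfe for smooth, strongly convex objectives (Guélat and Marcotte, 1986; Garber and Hazan, 2015). Lafond, Wai and Moulines (2015) use this assumption for stochastic losses, and Wan et al. (2023) use it for dynamic regret. For boundary solutions, Garber (2020) obtains rates depending on the *dimension* of the optimal face of a polytope, under strict complementarity. Our parameter concerns its *codimension* and places no condition on the gradient.

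Cutting-plane methods give logarithmic dependence on accuracy at a cost polynomial in $d$ (Hazan et al., 2018; Halbey, Welzel and Pokutta, 2026).

### 2.3 Discussions

We use several existing ideas.

- Pairing a feasible point with an infeasible one follows Garber and Kretzu (2022). Penalizing their distance follows Cutkosky and Orabona (2018).
- Lemma 1 is a dimension-free relative of the separation-or-decomposition oracle of Hazan et al. (2018). Its proof combines centroid cuts of a log-concave prior (Gilad-Bachrach, Navot and Tishby, 2004), a PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002), and residual correction as in Mirrokni et al. (2017).
- Our online lower bound uses phases, as does Aggarwal (2026). Like that of Weibel et al. (2026), it uses a common walk with a private coordinate for each oracle answer.

To our knowledge, the effective codimension, the joint learning of a point and its disc, and the resulting upper and lower bounds are new.

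## 3 Main Results

We begin with the model and a simple algorithm for interior comparators. We then treat boundary comparators, lower bounds, and regret linear in $V_T$.

### 3.1 Effective Codimension

Let $B$ be the Euclidean unit ball, and let $\Pi_C$ denote projection onto a closed convex set $C$.

**Assumption 1.** The set $\mathcal K$ is compact and convex, has diameter at most $D$, and contains a known point, taken as the origin. It is accessed only through LO calls, which return $v(q)\in\arg\max_{v\in\mathcal K}\langle q,v\rangle$. We write $h(q)=\langle q,v(q)\rangle$.

**Assumption 2.** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal K$. In each of $T\ge2$ rounds, the player makes one LO call, plays $x_t\in\mathcal K$, and receives a subgradient $g_t$ of $f_t$ at $x_t$ with $\|g_t\|\le G$.

**Definition 1.** For $u\in\mathcal K$, an integer $k\ge1$, and a subspace $L$ of codimension at most $k$, define the *defect*
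$$
\operatorname{def}_k(u,L)=\max\big\{\operatorname{dist}(u+z,\mathcal K):\ z\in L,\ \|z\|\le D/\sqrt k\big\}.
$$
Let $\mathcal K_k$ be the set of $u$ for which some such $L$ has zero defect. The *effective codimension* $k(u)$ is the least $k$ with $u\in\mathcal K_k$.

The sets $\mathcal K_k$ increase with $k$, and $\mathcal K_d=\mathcal K$. They need not be convex. Two examples are useful.

- If $u+rB\subseteq\mathcal K$, then $k(u)\le\lceil D^2/r^2\rceil$.
- If $\mathcal K$ is a polytope and at most $s$ constraint hyperplanes are within distance $r$ of $u$, then $k(u)\le\max\{s,\lceil D^2/r^2\rceil\}$. Take $L$ orthogonal to their normals. The number of other constraints is irrelevant.

### 3.2 Online Frank-Wolfe for Interior Comparators

Algorithm 1 runs gradient descent on a possibly infeasible point $y_t$ and follows it with Frank-Wolfe steps. Each LO call either contracts the distance to $y_t$, or reveals a direction separating $y_t$ from every point that lies at least $r$ inside $\mathcal K$.

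**Algorithm 1** (parameters $0<r\le D/2$ and $\eta>0$). Set $x_0=y_1=0$. In round $t$:

1. Let $w_t=y_t-x_{t-1}$ and $v_t=v(w_t)$.
2. If $\langle w_t,v_t-x_{t-1}\rangle\ge r\|w_t\|$, let $x_t$ be the point of the segment $[x_{t-1},v_t]$ closest to $y_t$, and set $p_t=0$.
3. Otherwise, set $x_t=x_{t-1}$ and $p_t=Gw_t/\|w_t\|$.
4. Play $x_t$, and set $y_{t+1}=\Pi_{DB}(y_t-\eta(g_t+p_t))$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\eta=(r/G)\sqrt{(1+P/D)/T}$. For every sequence with $u_t+rB\subseteq\mathcal K$ and $P_T\le P$,*
$$
R_T(u_{1:T})\le \frac{7GD^2}{r}\sqrt{T(1+P/D)}.
$$

**Remark.** Apart from the LO call, a round takes $O(d)$ time. Theorem 3 shows that the factor $D/r$ is necessary.

### 3.3 Learning a Comparator Together with Its Disc

The algorithms and lemmas of this subsection are stated for $G=D=1$. The general case follows by rescaling. We count oracle calls, and treat computations that do not access $\mathcal K$ as exact.

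Our basic tool tests a *proposed* subspace. Its inputs are an integer $m\ge1$, a subspace $L$ of codimension at most $m$, an accuracy $\varepsilon\in(0,1]$, and a known nonempty compact convex set $Y\subseteq2B$. Let $\mu$ be the centered Gaussian measure with covariance $\Pi_L+\varepsilon^{-2}\Pi_{L^\perp}$, and let
$$
W=\Big\{w:\ \|\Pi_{L^\perp}w\|\le\frac\varepsilon2,\ \ \|\Pi_Lw\|\le\frac1{2\sqrt m}\Big\}.
$$

**Algorithm 2** (disc test). Set $z_1=0$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. For each stage $j=1,\dots,J$:

1. Set $\mathcal A=\emptyset$.
2. Let $q$ be the mean of $\mu$ conditioned on the cone $\mathcal S=\{q':\langle q',a\rangle<0\text{ for all }a\in\mathcal A\}$.
3. Choose $y\in\arg\min_{y'\in Y}\langle q,y'\rangle$ and set $a=v(q)-y-z_j$. If $\langle q,a\rangle<0$, stop and return $q/\|q\|$.
4. Add $a$ to $\mathcal A$. If $\operatorname{conv}\mathcal A\cap W=\emptyset$, go to step 2.
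5. Choose a convex combination $\bar a_j=\bar v_j-\bar y_j-z_j\in W$ of $\mathcal A$, where $\bar v_j\in\mathcal K$ and $\bar y_j\in Y$ use the same weights. Set $z_{j+1}=-2\Pi_L\bar a_j$.

After stage $J$, return $x=(1-2^{-J})^{-1}\sum_{j=1}^J2^{-j}\bar v_j$.

**Lemma 1.** *Algorithm 2 makes $O(m\ln^2(2m/\varepsilon))$ LO calls. It returns either*

*(a) a point $x\in\mathcal K$ with $\operatorname{dist}(x,Y)\le\varepsilon$, or*

*(b) a unit vector $q$ with $h(q)<\min_{y\in Y}\langle q,y\rangle+\|\Pi_Lq\|/\sqrt m$.*

We next make the unknown subspace part of the decision variable. Give pairs $\theta=(y,Z)\in\mathbb R^d\times\mathbb R^{d\times d}$ the norm $(\|y\|^2+\|Z\|_F^2)^{1/2}$, and define
$$
\Theta=\{(y,Z):\|y\|\le1,\ \|Z\|_F\le1\},
$$
$$
\Phi_k(y,Z)=\max_{\|q\|\le1}\Big\{\langle q,y\rangle+\big\|(k^{-1/2}I-Z)q\big\|-h(q)\Big\}.
$$
The function $\Phi_k$ is convex and nonnegative. It measures how far an ellipsoid centered at $y$ protrudes from $\mathcal K$. Since $\operatorname{dist}(p,\mathcal K)=\max_{\|q\|\le1}\{\langle q,p\rangle-h(q)\}$, every $u\in\mathcal K$ and every $L$ of codimension at most $k$ satisfy
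$$
(u,k^{-1/2}\Pi_{L^\perp})\in\Theta,\qquad
\Phi_k(u,k^{-1/2}\Pi_{L^\perp})=\operatorname{def}_k(u,L).\tag{1}
$$
Thus all candidate discs lie in a set of constant diameter, whatever $d$ and $k$ are.

**Lemma 2.** *Given $\theta=(y,Z)\in\Theta$, at most $n_k=O(k\ln^3(kT))$ LO calls suffice to find $x\in\mathcal K$ and a pair $\xi$ with $\|\xi\|\le\sqrt2$ such that*
$$
\|x-y\|\le\langle\xi,\theta-\theta'\rangle+\Phi_k(\theta')+2/T\qquad\text{for all }\theta'.\tag{2}
$$

Inequality (2) converts the cost of feasibility into the regret of a linear loss over $\Theta$. Projection onto $\Theta$ only requires rescaling its two components.

**Algorithm 3.** Create one expert for each $(k,\eta)=(2^i,2^{-i'})$ with $0\le i,i'\le\lceil\log_2T\rceil$. Let $E$ be the number of experts, and assign the LO calls to them cyclically. Expert $(k,\eta)$ uses blocks of $n=En_k$ rounds and initializes $\theta_1,\tilde x_1,\xi_1,\Gamma_0$ to zero. In block $j$:

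1. It sets $\theta_{j+1}=\Pi_\Theta(\theta_j-\eta\Gamma_{j-1})$.
2. It spends its $n_k$ calls applying Lemma 2 to $\theta_{j+1}$, which gives $\tilde x_{j+1}$ and $\xi_{j+1}$.
3. Meanwhile, it proposes $\tilde x_j$ in every round and accumulates $\Gamma_j=\sum_{t\text{ in block }j}((g_t,0)+\xi_j)$.

The player's decision $x_t$ is the weighted average of the proposals. The weights are those of Hedge, run on the losses $\langle g_t,\cdot\rangle$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3 has the following guarantee, with an absolute constant $C$. Simultaneously for all integers $k\ge1$, all $u_t\in\mathcal K$, and all subspaces $L_t$ of codimension at most $k$,*
$$
R_T(u_{1:T})\le CGD(\ln T)^{5/2}\sqrt{kT\Big(1+\frac{P_T}D+Q_T\Big)}+G\sum_{t=1}^T\operatorname{def}_k(u_t,L_t),
$$
*where $Q_T=k^{-1/2}\sum_{t\ge2}\|\Pi_{L_t}-\Pi_{L_{t-1}}\|_F$.*

**Remark.** The algorithm knows only $G$, $D$ and $T$. Its regret against each fixed $u$ is $\tilde O(GD\sqrt{k(u)T})$. One change of subspace adds at most $\sqrt2$ to $Q_T$.

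The defect term makes the result stable under perturbations. It also covers arbitrary comparators, because $\operatorname{def}_k(u,\mathbb R^d)\le D/\sqrt k$. Optimizing $k$ then recovers the rate of Wang et al. (2024) up to logarithms.

**Corollary 1.** *If every $f_t$ has a minimizer over $\mathcal K$ that lies in $\mathcal K_k$, then Algorithm 3 ensures*
$$
R_T^*=\tilde O\big(GD\sqrt{kT}+k^{1/3}(GDT)^{2/3}V_T^{1/3}\big).
$$

### 3.4 Matching Lower Bounds

We consider deterministic algorithms that remain feasible on every set satisfying Assumption 1. Such an algorithm must play in the convex hull of the initial point and the oracle answers received so far, since that hull is itself consistent with the answers. Its queries and computations are otherwise unrestricted.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge256$ and $d\ge3T$. Fix any such algorithm, which may also observe $f_t(x_t)$ and know $k$, $S$ and $V$ below.*

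*(i) For every integer $S\ge1$, there are a set $\mathcal K$, linear losses, and comparators with at most $S-1$ changes, such that $u_t+(D/\sqrt k)B\subseteq\mathcal K$ and*
$$
R_T(u_{1:T})\ge cGD\min\{\sqrt{kST},\ T/\sqrt k\}.
$$

*(ii) For every $V>0$, there are a set $\mathcal K$ and losses with $V_T\le V$, each having a minimizer in $\mathcal K_k$, such that*
$$
R_T^*\ge c\min\big\{GD\sqrt{kT}+k^{1/3}(GDT)^{2/3}V^{1/3},\ GDT/\sqrt k\big\}.
$$

*Both instances satisfy Assumptions 1 and 2.*

**Remark.** In (i), $1+P_T/D\le S$, and $L_t=\mathbb R^d$ gives $Q_T=0$. Hence Theorem 2 is tight up to logarithms for $256\le k\le\sqrt{T/S}$. In the same range, Theorem 1 with $r=D/\sqrt k$ is tight up to a constant. Since the sets $\mathcal K_k$ are nested, the rate stays at $T^{3/4}S^{1/4}$ for larger $k$.

The hard comparators are interior points. So allowing $k$ unknown active constraints, in addition to a radius of $D/\sqrt k$, costs at most logarithmic factors.

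### 3.5 Regret Linear in the Function Variation

For a single high-accuracy problem, unknown active constraints do have a polynomial cost.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Let $\varphi$ be a known convex $G$-Lipschitz function on $DB$. Given $k$ and $\varepsilon\in(0,1]$, a deterministic algorithm making $O(k^2\ln^5(2k/\varepsilon))$ LO calls finds $x\in\mathcal K$ with*
$$\varphi(x)\le\inf_{u\in\mathcal K_k}\varphi(u)+\varepsilon GD.$$

*(ii) Let $k\ge64$ and $d\ge k^2$. Every deterministic algorithm with always-feasible output needs at least $k^2/128$ calls, in the worst case, to find a point at distance less than $D/k$ from a given $u\in\mathcal K_k$.*

Taking $\varphi=G\|\cdot-u\|$ shows that (i) is optimal up to logarithms when $\varepsilon<1/k$. If the subspace at $u$ were supplied, Lemma 1 would solve the task in (ii) with $\tilde O(k)$ calls.

**Theorem 5.** *Under Assumptions 1 and 2, suppose that every $f_t$ has a minimizer over $\mathcal K$ in $\mathcal K_k$, where $k$ is known. Each of the following bounds is attainable with one LO call per round.*

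*(i) If $f_t$ is revealed after round $t$ as a convex $G$-Lipschitz function on $DB$, then*
$$R_T^*=O\big(k^2\ln^5(kT)\,(V_T+GD)\big).$$

*(ii) If only $\nabla f_t(x_t)$ is revealed, and the losses are $\alpha$-smooth and $\beta$-strongly convex on $\mathcal K$, then*
$$R_T^*=O\big((\alpha/\beta)\,k^2\ln^5(kT)\,(V_T+GD+\beta D^2)\big).$$

**Remark.** Up to logarithms, part (ii) extends the $O(V_T+1)$ bound of Wan et al. (2023) to boundary minimizers. With full information, part (i) also removes smoothness and strong convexity. Theorem 3(ii) shows that (i) is false if the player sees only a value and a subgradient at $x_t$.

## 4 Theoretical Analysis

This section proves Lemmas 1 and 2 and Theorems 2 and 3. The remaining proofs are in the appendix. We use three standard facts.

**Centroid cuts** (Lovász and Vempala, 2007). A closed halfspace containing the mean of a log-concave probability density has probability at least $1/e$.

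**Gradient descent** (Zinkevich, 2003). Suppose that $w_1\in C$ and $w_{j+1}=\Pi_C(w_j-\eta\Gamma_j)$, where $C$ is closed and convex with diameter at most $\Delta$. Then all $z_j\in C$ satisfy
$$
\sum_j\langle\Gamma_j,w_j-z_j\rangle\le\frac{\Delta^2+2\Delta\sum_{j\ge2}\|z_j-z_{j-1}\|}{2\eta}+\frac\eta2\sum_j\|\Gamma_j\|^2.\tag{3}
$$
This form follows by expanding $\|w_j-\eta\Gamma_j-z_j\|^2$ and telescoping, using $\|w_j-z_j\|^2-\|w_j-z_{j-1}\|^2\le2\Delta\|z_j-z_{j-1}\|$.

**Hedge** (Cesa-Bianchi and Lugosi, 2006). With $E$ experts and losses in $[-1,1]$, exponential weighting has regret at most $\sqrt{2T\ln E}$.

### 4.1 Proof of Lemma 1

**Correctness.** By the definition of $W$, each $z_j$ lies in $L$ and has norm at most $1/\sqrt m$. If step 3 stops, then
$$
h(q)<\min_{y\in Y}\langle q,y\rangle+\langle q,z_j\rangle,
$$
which gives (b).

Otherwise, $\Pi_L(\bar v_j-\bar y_j)=z_j-z_{j+1}/2$ for every $j$. Therefore
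$$
\sum_{j=1}^J2^{-j}\Pi_L(\bar v_j-\bar y_j)=-2^{-J-1}z_{J+1}.
$$
Let $\bar y\in Y$ be the average of the $\bar y_j$ with the weights that define $x$. Then $\|\Pi_L(x-\bar y)\|\le2^{-J}\le\varepsilon/2$. Each $\bar v_j-\bar y_j$ has a component of norm at most $\varepsilon/2$ in $L^\perp$, so the same holds for $x-\bar y$. This gives (a).

**Length of a stage.** Suppose that $\operatorname{conv}\mathcal A$ is still disjoint from $W$ after $n\ge1$ calls in a stage. Strict separation gives $q^*\neq0$ such that
$$
\langle q^*,a\rangle<-b\quad\text{for all }a\in\mathcal A,\qquad
b=\frac\varepsilon2\|\Pi_{L^\perp}q^*\|+\frac{\|\Pi_Lq^*\|}{2\sqrt m}.
$$
In particular, the open cone $\mathcal S$ is nonempty, so step 2 is well defined.

Each added vector $a$ satisfies $\langle q,a\rangle\ge0$ at the current mean $q$. The halfspace that it removes therefore contains the mean of a log-concave density. Hence
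$$
\mu(\mathcal S)\le(1-1/e)^n.\tag{4}
$$

Scale $q^*$ so that $b^2=32\ln(2n)$, and let $\nu=\mathcal N(q^*,I)$. Every $a\in\mathcal A$ has norm at most $1+2+1=4$. A Gaussian tail bound and a union bound give
$$
\nu(\mathcal S)\ge1-ne^{-b^2/32}=1/2.
$$
The relative entropy between the two Gaussians is
$$
\begin{aligned}
\mathrm{KL}(\nu\|\mu)
&=\frac{\varepsilon^2\|\Pi_{L^\perp}q^*\|^2+\|\Pi_Lq^*\|^2}{2}+\frac{\dim L^\perp}{2}\Big(\varepsilon^2-1+2\ln\frac1\varepsilon\Big)\\
&\le2b^2m+m\ln(1/\varepsilon).
\end{aligned}
$$
No dependence on $d$ appears, because the two covariances agree on $L$.

On the other hand, data processing and (4) give
$$
\mathrm{KL}(\nu\|\mu)\ge\nu(\mathcal S)\ln\frac1{\mu(\mathcal S)}-\ln2\ge\frac n5-\ln2.
$$
Thus $n\le5m(64\ln(2n)+\ln(1/\varepsilon))+4$, which forces $n=O(m\ln(2m/\varepsilon))$. Multiplying by $J$ proves the lemma. ∎

### 4.2 Proof of Lemma 2

Put $A=k^{-1/2}I-Z$, and fix an orthonormal basis of right singular vectors of $A$. A basis vector $q$ with $\|Aq\|<1/(2\sqrt k)$ has $\|Zq\|>1/(2\sqrt k)$. Since $\|Z\|_F\le1$, there are at most $4k$ such vectors. Let $L$ be the span of the others. Then
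$$
\|Aq\|\ge\|\Pi_Lq\|/\sqrt{4k}\qquad\text{for all }q.\tag{5}
$$

We maintain numbers $\delta_-\le\delta_+$, a point $x\in\mathcal K$, and a vector $q\in B$ such that
$$
\|x-y\|\le\delta_++1/T,\qquad
\langle q,y\rangle+\|Aq\|-h(q)\ge\delta_-.
$$
Both inequalities hold initially with $\delta_-=0$, $\delta_+=1$ and $x=q=0$.

At the midpoint $\delta$, run Algorithm 2 with this $L$, $m=4k$, $\varepsilon=1/T$ and $Y=y+\delta B$. In case (a), store the returned $x$ and set $\delta_+=\delta$. In case (b), store the returned $q$ and set $\delta_-=\delta$, which is valid by (5). After $\lceil\log_2T\rceil$ tests, $\delta_+-\delta_-\le1/T$. The total number of calls is $O(k\ln^3(kT))$.

Choose a unit vector $z$ with $\langle z,Aq\rangle=\|Aq\|$, and define
$$
\ell(y',Z')=\langle q,y'\rangle+\langle z,(k^{-1/2}I-Z')q\rangle-h(q).
$$
This affine function is at most $\Phi_k$ everywhere. Its gradient $\xi=(q,-zq^\top)$ has norm at most $\sqrt2$. Finally,
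$$
\|x-y\|\le\ell(\theta)+2/T=\langle\xi,\theta-\theta'\rangle+\ell(\theta')+2/T,
$$
which proves (2). ∎

### 4.3 Proof of Theorem 2

Take $G=D=1$. The regret is at most $T$, so we may assume $k\le T$. Rounding $k$ up to a power of two increases neither the defects nor $Q_T$. We may therefore assume that $k$ is on the grid.

Put $\Lambda=1+P_T+Q_T$ and $n=En_k=O(k\ln^5T)$. If $n\Lambda>T$, then $T\le\sqrt{nT\Lambda}$ and the claim follows. So assume $n\Lambda\le T$.

Let $\theta_t^*=(u_t,k^{-1/2}\Pi_{L_t^\perp})\in\Theta$. This sequence has path length at most $\Lambda-1$. Fix an expert $(k,\eta)$, and write $\theta_j=(y_j,Z_j)$. Inequality (2) holds in each of its blocks. This includes the first block, where the left side is zero and $\xi_1=0$. For $t$ in block $j$, (1) and (2) give
$$
\begin{aligned}
\langle g_t,\tilde x_j-u_t\rangle
&\le\langle g_t,y_j-u_t\rangle+\|\tilde x_j-y_j\|\\
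&\le\langle(g_t,0)+\xi_j,\ \theta_j-\theta_t^*\rangle+\operatorname{def}_k(u_t,L_t)+2/T.
\end{aligned}\tag{6}
$$

Let $t_j$ be the first round of block $j$, and decompose
$$
\theta_j-\theta_t^*=(\theta_j-\theta_{j+1})+(\theta_{j+1}-\theta_{t_j}^*)+(\theta_{t_j}^*-\theta_t^*).
$$
We have $\|(g_t,0)+\xi_j\|\le3$ and $\|\Gamma_j\|\le3n$, and there are at most $2T/n$ blocks. We bound the contribution of each term to the sum of (6).

- The first term has norm at most $3\eta n$, so it contributes at most $9\eta nT$.
- The points $w_j=\theta_{j+1}$ satisfy $w_{j+1}=\Pi_\Theta(w_j-\eta\Gamma_j)$. By (3) with $\Delta=3$, the second term contributes at most $5\Lambda/\eta+9\eta nT$.
- The norm of the third term is at most the path length within its block, so it contributes at most $3n\Lambda$.

The linearized regret of this expert is therefore at most
$$
\frac{5\Lambda}\eta+18\eta nT+3n\Lambda+2+\sum_t\operatorname{def}_k(u_t,L_t).
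$$
The number $\sqrt{\Lambda/(nT)}$ lies in $[1/T,1]$, so the grid contains an $\eta$ within a factor of two of it. Also $n\Lambda\le\sqrt{nT\Lambda}$. For this $\eta$, the first four terms total $O(\sqrt{nT\Lambda})$.

Hedge adds at most $\sqrt{2T\ln E}$. The played point is feasible because it averages feasible proposals. Convexity gives $f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle$, which completes the proof. ∎

### 4.4 Proof of Theorem 3

By scaling, take $D=4$ and $G=\sqrt2$. Put
$$
n=\lfloor k/256\rfloor,\qquad r=4/\sqrt k\le1/(4\sqrt n).
$$
Fix an integer $M\ge4n$ and let $\varepsilon=M^{-1/2}$. Divide time into blocks of $n$ rounds, and group the blocks into epochs of $M$ blocks. The last block and the last epoch may be shorter.

**The oracle.** We may assume that the queries $q_t$ have unit norm, replacing a zero query by any unit vector. After seeing $q_t$, choose a unit vector $e_t$. If $t$ starts block $j$, also choose a unit vector $b_j$. Each new vector is taken orthogonal to $q_1,\dots,q_t$ and to all vectors chosen before it. This is possible because $d\ge3T$.

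Define $c_j=\varepsilon\sum_l b_l$, where the sum is over the blocks $l\le j$ in the epoch of block $j$. Call these points and the origin *centers*. Among the centers defined by round $t$, choose $c^{(t)}$ maximizing $\langle q_t,\cdot\rangle$, and set
$$
a_t=c^{(t)}+rq_t+e_t.
$$
The oracle returns the earliest maximizer of $\langle q_t,\cdot\rangle$ among $a_1,\dots,a_t$.

Let $\mathcal K$ be the convex hull of $a_1,\dots,a_T$ and the balls of radius $r$ around all centers. Every center has norm at most one, so $\mathcal K\subseteq2B$.

We check that the answers are valid for this final set. A center created after round $t$ has the same inner product with $q_t$ as the current block's center or the origin. Also, $e_s\perp q_t$ for $s\ge t$. Hence every point of the balls, and every $a_s$ with $s\ge t$, has inner product with $q_t$ at most
$$
\langle q_t,c^{(t)}\rangle+r=\langle q_t,a_t\rangle.
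$$
So the returned point maximizes $\langle q_t,\cdot\rangle$ over $\mathcal K$.

**Linear losses.** For $t$ in block $j$, define
$$
g_t=-b_j+\frac1{\sqrt n}\sum_{i\le t,\ i\text{ in block }j}e_i,\qquad\text{so that }\|g_t\|\le\sqrt2.
$$
If $i$ belongs to an earlier block, then $\langle g_t,a_i\rangle=0$. If $i\le t$ belongs to block $j$, then
$$
\langle g_t,a_i\rangle\ge-\varepsilon-\sqrt2\,r+n^{-1/2}\ge0.
$$
Since $x_t\in\operatorname{conv}\{0,a_1,\dots,a_t\}$, it follows that $\langle g_t,x_t\rangle\ge0$.

Let $u_t$ be the last center of the epoch containing $t$. Then $u_t+rB\subseteq\mathcal K$ and $\langle g_t,u_t\rangle=-\varepsilon$. The regret for the losses $\langle g_t,\cdot\rangle$ is therefore at least $T/\sqrt M$.

For (i), take $M=\max\{4n,\lceil T/(nS)\rceil\}$. There are at most $S$ epochs, and
$$
T/\sqrt M\ge\min\{T/(2\sqrt n),\ \sqrt{nST/2}\}.
$$
Since $k/512\le n\le k/256$, this proves (i).

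**Small function variation.** For (ii), use the same construction with the losses
$$
f_t(x)=\max\Big\{0,\ \max_{s\le T}\big(\langle g_s,x\rangle+\varepsilon\,\mathbf 1[s\text{ is in the epoch of }t]\big)\Big\}.
$$
At $x_t$, the term $s=t$ is at least $\varepsilon$. For $s>t$, the quantity $\langle g_s,x_t\rangle$ equals $\langle g_t,x_t\rangle$ if $s$ is in the same block, and zero otherwise. The maximum is thus attained at some $s\le t$. So a correct value and subgradient can be supplied in round $t$, before the later vectors are chosen.

We have $\langle g_s,u_t\rangle=-\varepsilon$ for $s$ in the epoch of $t$, and $\langle g_s,u_t\rangle=0$ otherwise. Hence $f_t(u_t)=0$, so $u_t\in\mathcal K_k$ is a minimizer and $R_T^*\ge T/\sqrt M$.

The loss changes only between epochs, and then by at most $\varepsilon$ at every point. Therefore $V_T\le T/(nM^{3/2})$, and $V_T=0$ if $M\ge T/n$. The choice
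$$
M=\max\Big\{4n,\ \Big\lceil\min\big\{T/n,\ (T/(nV))^{2/3}\big\}\Big\rceil\Big\}
$$
gives $V_T\le V$ and the claimed regret. ∎

## 5 Conclusion and Future Work

We have determined, up to logarithms, how the deterministic dimension-free minimax regret of projection-free learning depends on the effective codimension of the comparators. The rate $\sqrt{kT}$ interpolates between the projection-based rate and the $T^{3/4}$ barrier, and one algorithm attains it for every $k$. The same parameter controls the dynamic regret for non-smooth losses and the number of LO calls needed offline.

The results have limits. An extreme point has effective codimension $d$, so our bounds do not capture the benefit of sparse solutions. Algorithm 1 has linear cost per round, but the boundary algorithms use Gaussian centroids and matrix decompositions, and we have bounded only their oracle calls. Our lower bounds are for deterministic algorithms. Finally, we do not know whether the term $Q_T$ in Theorem 2 or the factor $k^2$ in Theorem 5 is necessary.

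## Appendix A: Proof of Theorem 1

Let $\delta_t=\|y_t-x_t\|$ and $\delta_0=0$. Since $\|w_t\|\le\delta_{t-1}+2\eta G$,
$$
\sum_t(\|w_t\|-\delta_t)\le2\eta GT.\tag{7}
$$

Let $F$ be the set of rounds in which step 2 applies. For $t\in F$, the step size $\sigma=r\|w_t\|/D^2$ is at most one. Comparing the line search with this step gives
$$
\delta_t^2\le\|w_t\|^2-2\sigma r\|w_t\|+\sigma^2D^2=(1-r^2/D^2)\|w_t\|^2.
$$
Hence $\delta_t\le(2D^2/r^2)(\|w_t\|-\delta_t)$. For $t\notin F$ we have $\delta_t=\|w_t\|$. By (7),
$$
\sum_{t\in F}\delta_t\le4\eta GTD^2/r^2.
$$

For $t\notin F$, the inclusion $u_t+rB\subseteq\mathcal K$ gives
$$
\langle w_t,u_t\rangle+r\|w_t\|\le\langle w_t,v_t\rangle<\langle w_t,x_t\rangle+r\|w_t\|.
$$
It follows that $\langle p_t,y_t-u_t\rangle\ge\langle p_t,y_t-x_t\rangle=G\delta_t$. So in every round,
$$
\langle g_t,x_t-u_t\rangle\le\langle g_t+p_t,y_t-u_t\rangle+G\delta_t\mathbf 1[t\in F].
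$$
Summing and applying (3) with $\Delta=2D$ yields
$$
R_T(u_{1:T})\le\frac{2D^2(1+P/D)}\eta+2\eta G^2T+\frac{4\eta G^2TD^2}{r^2}.
$$
Substitute $\eta$ and use $r\le D/2$. ∎

## Appendix B: Proof of Corollary 1

The claim is trivial if $V_T>GDT$. Otherwise, divide time into intervals of length $\tau\le T$. Throughout each interval, use as comparator a minimizer in $\mathcal K_k$ of its first loss, together with a subspace of zero defect. Then $1+P_T/D+Q_T\le3\lceil T/\tau\rceil$.

In any round, this comparator is suboptimal by at most twice the function variation within the interval. Theorem 2 gives
$$
R_T^*\le\tilde O\big(GDT\sqrt{k/\tau}\big)+2\tau V_T.
$$
Take $\tau=\min\{T,\lceil(GDT\sqrt k/V_T)^{2/3}\rceil\}$, with $\tau=T$ if $V_T=0$. ∎

## Appendix C: Proof of Theorem 4

### C.1 Upper Bound

Take $G=D=1$. We first give a procedure for a known nonempty compact convex set $Y\subseteq B$. It either returns $x\in\mathcal K$ within $2\varepsilon$ of $Y$, or correctly reports that $Y\cap\mathcal K_k=\emptyset$.

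Choose an integer $m\ge4k$ with $m=O(k\ln(2k/\varepsilon))$ and
$$
m(\ln2-1/4)>k\ln(1+m/\varepsilon^2).\tag{8}
$$
For $i=1,\dots,m$, run Algorithm 2 with parameters $m$ and $\varepsilon$, target $Y+\varepsilon B$, and subspace $L_i=\{q_1,\dots,q_{i-1}\}^\perp$. In case (a), return the point. In case (b), call the returned vector $q_i$. If all $m$ runs end in case (b), report that the intersection is empty.

Suppose that this report is wrong. Let $u\in Y\cap\mathcal K_k$, with subspace $L$. Every $q$ satisfies
$$
h(q)-\min_{y\in Y+\varepsilon B}\langle q,y\rangle\ge\|\Pi_Lq\|/\sqrt k+\varepsilon\|q\|.
$$
Together with (b), this gives
$$
\|\Pi_Lq_i\|/\sqrt k+\varepsilon\|q_i\|<\|\Pi_{L_i}q_i\|/\sqrt m.
$$
Rescale $q_i$ so that $\|\Pi_{L_i}q_i\|=1$. Then $\|\Pi_Lq_i\|\le1/2$ and $\|q_i\|\le1/\varepsilon$.

We now use the usual determinant potential $H_i=I+\sum_{l\le i}q_lq_l^\top$. The matrix $H_{i-1}$ is the identity on $L_i$ and preserves $L_i^\perp$. So $q_i^\top H_{i-1}^{-1}q_i\ge1$, and the matrix determinant lemma gives $\det H_m\ge2^m$.

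By Fischer's inequality, $\det H_m$ is at most the product of the determinants of its diagonal blocks on $L$ and $L^\perp$. The first is at most $\exp(\sum_i\|\Pi_Lq_i\|^2)\le e^{m/4}$. The second is at most $(1+m/\varepsilon^2)^k$. This contradicts (8), so the procedure is correct. It uses $O(k^2\ln^4(2k/\varepsilon))$ calls.

To minimize $\varphi$, bisect on its value. Start with $\tau_-=\min_B\varphi$, $\tau_+=\varphi(0)$ and $x=0$. At the midpoint $\tau$, apply the procedure to $Y=\{y\in B:\varphi(y)\le\tau\}$. If it returns a point, store that point as $x$ and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

Throughout, $\tau_-\le\inf_{\mathcal K_k}\varphi$ and $\varphi(x)\le\tau_++2\varepsilon$. The initial interval has length at most one, so after $\lceil\log_2(1/\varepsilon)\rceil$ steps the error is at most $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (i).

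### C.2 Lower Bound

Take $D=4$. Use coordinates in which the target is $u=0$ and the known feasible point is a unit vector $a_0=e_0$. Put $r=4/\sqrt k$, $n=\lfloor k/64\rfloor$ and $N=nk$. We answer $N-1$ queries.

After query $q_t$, choose a unit vector $e_t$ orthogonal to $q_1,\dots,q_t$ and $e_0,\dots,e_{t-1}$. Split $\{0,\dots,N-1\}$ into $k$ consecutive groups $I$ of size $n$, and let $s_I=\sum_{i\in I}e_i$. Let $L$ be the orthogonal complement of these $k$ vectors, so that
$$
\Pi_Lq_t=q_t-\frac1n\sum_I\langle q_t,s_I\rangle s_I,\qquad
\|\Pi_Lq_t\|^2=\|q_t\|^2-\frac1n\sum_I\langle q_t,s_I\rangle^2.\tag{9}
$$

Let $z_t=\Pi_Lq_t/\|\Pi_Lq_t\|$, or $z_t=0$ if the projection vanishes. Obtain $z_t'$ from $z_t$ by deleting its components along $e_i$ for $i\ge t$. Since $q_t\perp e_i$ for $i\ge t$, (9) shows that $z_t'$ is determined at time $t$.

Set $a_t=rz_t'+e_t$, and answer with the earliest maximizer of $\langle q_t,\cdot\rangle$ among $a_0,\dots,a_t$. Define
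$$
\mathcal K=\operatorname{conv}\big(\{a_0,\dots,a_{N-1}\}\cup r(B\cap L)\big)\subseteq2B.
$$
Then $0\in\mathcal K_k$. For $s\ge t$,
$$
\langle q_t,a_s\rangle=r\langle q_t,z_s\rangle\le r\|\Pi_Lq_t\|,
$$
with equality at $s=t$. The same upper bound holds on the disc $r(B\cap L)$. All answers are therefore valid for $\mathcal K$.

Let $w=\sum_{i<N}e_i\in L^\perp$. By (9), among the indices $i\ge t$, the vector $z_t$ has nonzero components only in the group containing $t$. Hence
$$
\langle w,a_t\rangle=1-r\sum_{i\ge t}\langle z_t,e_i\rangle\ge1-r\sqrt n\ge1/2.
$$
Also $\langle w,a_0\rangle=1$. Every convex combination of $a_0,\dots,a_{N-1}$ thus has norm at least $1/(2\sqrt N)\ge4/k=D/k$. At least $N\ge k^2/128$ calls are needed to get closer. ∎

## Appendix D: Proof of Theorem 5

Let $n-1=O(k^2\ln^5(kT))$ be the number of calls allowed in Theorem 4(i) with $\varepsilon=1/T$. Divide time into blocks of $n$ rounds, and play a fixed point $\tilde x_j$ in block $j$, starting from $\tilde x_1=0$.

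Let $F_j$ be the first loss of block $j$, let $x_j^*\in\mathcal K_k$ minimize it, and put $\Delta_j=F_j(\tilde x_j)-F_j(x_j^*)$. We use the remaining $n-1$ calls of the block to find $\tilde x_{j+1}$ such that
$$
F_j(\tilde x_{j+1})-F_j(x_j^*)\le(1-\sigma)\Delta_j+\sigma\zeta.\tag{10}
$$

In case (i), apply Theorem 4 to $F_j$. This gives (10) with $\sigma=1$ and $\zeta=GD/T$.

In case (ii), we take a weak proximal step, as in Allen-Zhu et al. (2017). Apply Theorem 4 to
$$
\varphi(z)=\langle\nabla F_j(\tilde x_j),z-\tilde x_j\rangle+\frac\beta2\|z-\tilde x_j\|^2,
$$
which is $(G+2\beta D)$-Lipschitz on $DB$. Strong convexity gives $\varphi(x_j^*)\le-\Delta_j$. The output $z$ therefore satisfies $\varphi(z)\le-\Delta_j+\zeta$, where $\zeta=(G+2\beta D)D/T$. Set $\sigma=\beta/\alpha$ and $\tilde x_{j+1}=\tilde x_j+\sigma(z-\tilde x_j)$. Smoothness gives $F_j(\tilde x_{j+1})\le F_j(\tilde x_j)+\sigma\varphi(z)$, which proves (10).

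We finish with the variation argument of Wan et al. (2023). Let $V^{(j)}$ be the function variation from the first round of block $j$ to the first round of the next block, or to round $T$ for the last block. Then
$$
\Delta_{j+1}\le(1-\sigma)\Delta_j+\sigma\zeta+2V^{(j)},
$$
and block $j$ contributes at most $n(\Delta_j+2V^{(j)})$ to the regret. Summing, with $\Delta_1\le GD$ and $\sum_jV^{(j)}=V_T$, gives
$$
R_T^*\le\frac n\sigma(GD+4V_T)+T\zeta.
$$
Substituting the two choices of $\sigma$ and $\zeta$ proves both parts. ∎
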